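# Spatial Pricing of Ride-sourcing Services: A Short Proof of the Single-level Convex Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bi-level model of Afifah and Guo (2020), in which a transportation network company (TNC) sets locational prices to minimize supply-demand imbalance on a congested network. Their main theorem identifies the optimal prices with the dual variables of a single convex program. We give a short, self-contained proof. Completing a square writes the single-level objective as the lower-level objective plus a weighted squared imbalance, up to a term depending only on prices. One inequality along a line segment then produces the optimal prices. Existence, uniqueness and both directions of the equivalence follow together, without a fixed-point theorem, Karush-Kuhn-Tucker (KKT) conditions or a strong duality theorem.

## 1. Introduction

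Ride-sourcing platforms use locational prices to bring drivers to riders. A higher price in one zone lowers demand there and attracts drivers from other zones. The relocating drivers change travel times, which feed back into every driver's choice. Finding prices that balance all zones is therefore a bi-level problem with a traffic equilibrium at its lower level.

Such problems are usually non-convex. Afifah and Guo (2020, Theorem 1) show that this one is equivalent to a single convex program when matching time is ignored. Their argument first establishes that balancing prices exist and are unique, by studying how the traffic equilibrium responds to prices. That response is defined only implicitly, which makes it difficult to analyze.

In this paper, we prove their theorem without examining that response. Our contribution has three parts. First, we read the prices off the inverse demand function at a minimizer of the convex program, and verify them with one inequality. Second, we obtain existence, uniqueness and the reformulation from one cycle of implications. The only existence theorem used is that a continuous function attains its minimum on a nonempty compact set. Third, we account for the nonnegativity constraint on demand, and show by example why it cannot be overlooked.

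Section 2 discusses earlier arguments. Section 3 sets out the model, and Section 4 states the results. Section 5 gives two examples and Section 6 concludes. Appendix A contains the complete proofs.

## 2. Literature Review

Recovering spatial equilibrium prices from an optimization problem goes back to Samuelson (1952). Takayama and Judge (1964) obtain a quadratic program when demand and supply are linear. In transportation, Beckmann et al. (1956) combine integrals of link costs and of inverse demand, and Evans (1976) analyzes the combined distribution and assignment (CDA) model used below. The convex program studied here belongs to this tradition.

Afifah and Guo (2020) proceed in two stages. For their Lemma 2, they construct a price adjustment map on a box, using the continuity of equilibrium supply and the sign of its own-price derivative. They apply Brouwer's theorem for existence and argue uniqueness by monotonicity in each coordinate. For their Theorem 1, they introduce an auxiliary rider problem and appeal to a comparison of the KKT systems of three programs. The properties of equilibrium supply and the KKT comparison are stated without derivation. We use none of these steps. Their second theorem, on an algorithm for the model with matching time, is taken from Guo et al. (2016) and is not our subject.

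The closest later work treats related markets by convex duality. Guo et al. (2021) base a reformulation of coupled transportation and power systems on strong duality, and describe it as Lagrangian relaxation in reverse. They deduce existence and uniqueness under strict convexity. Baghali et al. (2023) and Rafi and Guo (2026) follow a similar plan for facility planning and multimodal mobility. These studies already derive equilibrium existence from the convex program, and we share their separation of the Lagrangian by agent. We dispense with the duality theorem that supplies the multiplier, and with the separate uniqueness argument.

Two devices in our proof are classical. Comparing a first-order change with a second-order change along a segment is the usual way to characterize the proximal points of Moreau (1965); see Bauschke and Combettes (2011, Chapter 12). The infinite slope of $q\ln q$ at zero is the usual reason that entropy minimizers have maximal support; see, e.g., Csiszár (1975). We combine the two in one inequality, which we prove directly.

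## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

The model is that of Afifah and Guo (2020, Section 3.2). A finite directed network has driver nodes $r\in\mathcal R$, rider nodes $s\in\mathcal S$, trip destinations $k\in\mathcal K$ and links $a\in\mathcal A$. At a price $\rho_s\in\mathbb R$, rider demand at $s$ is $D_s-b_s\rho_s$. Drivers weigh locational attractiveness $\beta_{0,s}$, travel time with coefficient $\beta_1$, and price with coefficient $\beta_2$. The standing assumptions are as follows.

- **(A1)** The coefficients $\beta_1$, $\beta_2$ and $b_s$ are positive.
- **(A2)** Each link travel time $t_a:[0,\infty)\to[0,\infty)$ is nondecreasing and not identically zero.
- **(A3)** For each $s\in\mathcal S$, some flow satisfying (1) below brings a positive number of drivers to $s$.

These assumptions do not narrow the original setting. (A1) is its sign convention, and (A2) includes its strictly increasing travel times. (A3) is implicit there, since every driver-rider pair has a travel time and supply is taken to be positive at every rider node.

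### 3.2. Mathematical Modeling

#### 3.2.1. Traffic Modeling

Let $X$ be the closed convex set of flows $x=(\hat v,\check v,q)\ge0$ satisfying

$$
A\hat v_{rs}=q_{rs}E_{rs},\qquad A\check v_{sk}=\delta_{sk}\bar D_sE_{sk},\qquad \sum_{s\in\mathcal S}q_{rs}=Q_r \tag{1}
$$

for all indices, where:

- $\hat v_{rs},\check v_{sk}$: link flows of relocating drivers and of passenger trips;
- $q_{rs}$: number of drivers moving from $r$ to $s$;
- $A,E$: node-link incidence matrix and origin-destination incidence vectors;
- $Q_r$: given number of drivers at $r$;
- $\delta_{sk}\bar D_s$: given number of passenger trips from $s$ to $k$.

The total link flow $v=\sum_{r,s}\hat v_{rs}+\sum_{s,k}\check v_{sk}$ and the driver supply $y_s(x)=\sum_r q_{rs}$ are linear in $x$. With $0\ln0=0$, define

$$
F(x)=\frac{\beta_1}{\beta_2}\sum_{a}\int_0^{v_a}t_a(u)\,du+\frac1{\beta_2}\sum_{r,s}q_{rs}\left(\ln q_{rs}-1-\beta_{0,s}\right). \tag{2}
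$$

By (A1) and (A2), every term of $F$ is continuous and convex. Given prices $\rho$, the lower-level CDA problem is

$$
\underset{x\in X}{\text{minimize}}\quad f_\rho(x):=F(x)-\rho\cdot y(x). \tag{3}
$$

This is the original lower-level problem with its objective multiplied by $\beta_1/\beta_2>0$.

#### 3.2.2. TNC Behaviors

The TNC solves the bi-level problem

$$
\underset{\rho\in\mathbb R^{\mathcal S},\ x}{\text{minimize}}\quad\sum_s\left|y_s(x)-(D_s-b_s\rho_s)\right|\qquad\text{subject to}\quad x\text{ solves (3) at }\rho. \tag{4}
$$

We call $\rho$ *balancing* if some solution $x$ of (3) has $y_s(x)=D_s-b_s\rho_s$ for all $s$. It is immaterial which solution of (3) is selected: they all share the same $q$, because $q\ln q$ is strictly convex.

## 4. Solution Approach

The single-level problem of Afifah and Guo (2020) is

$$
\underset{x\in X,\ d\ge0}{\text{minimize}}\quad F(x)+G(d)\qquad\text{subject to}\quad d=y(x), \tag{5}
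$$

where $G(d)=\sum_s\frac1{b_s}\left(\frac{d_s^2}{2}-D_sd_s\right)$. Prices enter as the dual variables of the constraint $d=y(x)$. The Lagrangian and the dual function are

$$
L_\rho(x,d)=F(x)+G(d)+\rho\cdot(d-y(x)),\qquad g(\rho)=\inf_{x\in X,\ d\ge0}L_\rho(x,d). \tag{6}
$$

As in the original statement, "$\rho$ solves (5)" means that $\rho$ is an optimal dual variable, that is, a maximizer of $g$. We assume neither that a maximizer exists nor that the duality gap is zero.

Completing the square in $d$ gives

$$
L_\rho(x,d)=f_\rho(x)+P_\rho(d)-P_\rho(0),\qquad P_\rho(d):=\sum_s\frac{(d_s-D_s+b_s\rho_s)^2}{2b_s}. \tag{7}
$$

Since $y(x)\ge0$ on $X$, problem (5) amounts to minimizing $\Phi(x):=F(x)+G(y(x))$ over $X$. For every $\rho$,

$$
\Phi(x)=L_\rho(x,y(x))=f_\rho(x)+P_\rho(y(x))-P_\rho(0). \tag{8}
$$

Identity (8) contains both levels of (4). Its first term is the lower-level objective, and its second is a weighted squared imbalance. This suggests minimizing $\Phi$ and then choosing the prices that make the second term vanish. Lemma 1 confirms that this choice works.

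**Lemma 1.** *(prices from inverse demand) The function $\Phi$ attains its minimum on $X$. Let $x^*$ be any minimizer, and set*

$$
y^*=y(x^*),\qquad \rho_s^*=\frac{D_s-y_s^*}{b_s}\quad(s\in\mathcal S). \tag{9}
$$

*Then $x^*$ solves (3) at $\rho^*$, and $y_s^*>0$ for every $s$.*

**Proof.** Given in Appendix A. □

**Theorem 1.** *(single-level convex reformulation) For $\rho\in\mathbb R^{\mathcal S}$, the following are equivalent:*

- *(i) $\rho=\rho^*$;*
- *(ii) $\rho$ solves the bi-level problem (4);*
- *(iii) $\rho$ is balancing;*
- *(iv) $\rho$ solves the single-level problem (5).*

*In particular, optimal prices exist and are unique.*

**Proof.** Given in Appendix A. □

**Remarks:**

1. The equivalence of (ii) and (iv) is Theorem 1 of Afifah and Guo (2020). The equivalence of (i), (ii) and (iii) gives their Lemma 2, which is here a conclusion rather than a prerequisite.

2. The optimal flows agree as well. By uniqueness, every minimizer of $\Phi$ yields the same $\rho^*$, and so solves (3) at $\rho^*$ by Lemma 1. Conversely, every solution of (3) at $\rho^*$ has supply $y^*$, and so minimizes $\Phi$ by (8).

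## 5. Numerical Examples

### 5.1. Three-node Network

The three-node instance of Afifah and Guo (2020) has 50 drivers at node 1 and demand $300-5\rho_s$ at nodes 2 and 3. Formula (9) gives $\rho_s^*=60-y_s^*/5$, where $y_2^*$ and $y_3^*$ are positive and sum to 50. Whatever the congestion, both prices therefore lie strictly between 50 and 60, and they sum to 110. The reported prices, 53.5 and 56.5, agree with this.

### 5.2. Three-node Network with an Unreachable Node

Now take no passenger trips and delete the links entering node 3, so that (A3) fails. Then $y(x)=(50,0)$ throughout $X$, and the only solution of (4) is $\rho=(50,60)$. This vector maximizes $g$, because the proof that (iii) implies (iv) does not use positivity of $y^*$.

However, $f_\rho$ no longer depends on $\rho_3$. The terms of $L_\rho$ involving $d_3$ are $d_3^2/10+(\rho_3-60)d_3$, whose minimum over $d_3\ge0$ is zero for every $\rho_3\ge60$. Hence every vector $(50,\rho_3)$ with $\rho_3\ge60$ solves (5), and the equivalence fails. Any proof of the theorem must therefore exclude zero supply, even though the objective is strictly convex in $(q,d)$.

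## 6. Discussion

In this paper, we have derived the existence, uniqueness and convex reformulation of imbalance-minimizing prices from one identity and one inequality. Compared with the original proof, the price box, the sensitivity of equilibrium supply, Brouwer's theorem, the auxiliary rider problem and the KKT comparison all disappear.

The argument is also lighter than a proof by strong duality. For this model, such a proof would still have to show that the minimum is attained, separate the Lagrangian and, by Section 5.2, exclude zero supply. Our proof consists of just these steps. The inequality that excludes zero supply also verifies the explicit prices (9), so no multiplier theorem or constraint qualification is invoked. Uniqueness reduces to locating the vertex of a parabola.

The argument depends on the lower level having a convex potential. With matching time, the link costs are asymmetric and no such potential is known. Extending the approach to that case would require a further idea.

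## Appendix A. Proofs

**Proof (Lemma 1).** The set $X$ is closed and nonempty. On it, $0\le q_{rs}\le Q_r$, so all terms of $\Phi$ other than the link integrals are bounded. By (A2), each link integral is nonnegative and tends to infinity with $v_a$, and $v_a$ bounds every individual flow on link $a$. The continuous function $\Phi$ thus has compact sublevel sets in $X$ and attains its minimum.

Write $f=f_{\rho^*}$ and $P=P_{\rho^*}$. Fix $x=(\hat v,\check v,q)\in X$, and let $x_\theta=(1-\theta)x^*+\theta x\in X$ for $0<\theta<1$. By (9), $P(d)=\sum_s(d_s-y_s^*)^2/(2b_s)$, so

$$
P(y^*)=0,\qquad P(y(x_\theta))=\theta^2P(y(x)).
$$

Bound each term of $f(x_\theta)$ by convexity, except for the entropy terms with $q^*_{rs}=0$. For those, use the equality $(\theta q_{rs})\ln(\theta q_{rs})=\theta q_{rs}\ln q_{rs}+q_{rs}\,\theta\ln\theta$. This gives

$$
f(x_\theta)\le(1-\theta)f(x^*)+\theta f(x)+\kappa\,\theta\ln\theta,\qquad \kappa:=\frac1{\beta_2}\sum_{(r,s):\,q_{rs}^*=0}q_{rs}\ \ge0.
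$$

By (8) and the minimality of $x^*$,

$$
0\le\frac{\Phi(x_\theta)-\Phi(x^*)}{\theta}\le f(x)-f(x^*)+\theta P(y(x))+\kappa\ln\theta. \tag{A.1}
$$

Letting $\theta\downarrow0$ forces $\kappa=0$, and then $f(x)\ge f(x^*)$. As $x$ was arbitrary, $x^*$ solves (3) at $\rho^*$. If $y_s^*=0$ for some $s$, then $q^*_{rs}=0$ for all $r$. In that case $\kappa=0$ gives $y_s(x)=0$ for every $x\in X$, contrary to (A3). □

**Proof (Theorem 1).**

*(i) ⇒ (ii) ⇒ (iii).* By Lemma 1 and (9), the pair $(\rho^*,x^*)$ is feasible for (4) with objective value zero. Since that objective is nonnegative, $\rho^*$ is optimal and every optimal $\rho$ is balancing.

*(iii) ⇒ (iv).* Let $x$ solve (3) at $\rho$ with supply equal to demand. Then $x$ minimizes $f_\rho$ and $P_\rho(y(x))=0$, so $(x,y(x))$ minimizes $L_\rho$ by (7). Hence, for every $\rho'$,

$$
g(\rho)=\Phi(x)\ge\Phi(x^*)=L_{\rho'}(x^*,y^*)\ge g(\rho').
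$$

Thus $\rho$ maximizes $g$. Taking $\rho'=\rho$ also shows that $g(\rho)=\Phi(x^*)$.

*(iv) ⇒ (i).* The preceding steps, applied to $\rho^*$, show that $\max g=\Phi(x^*)$. Any maximizer $\rho$ therefore satisfies $g(\rho)=\Phi(x^*)=L_\rho(x^*,y^*)$. By (7), $y^*$ minimizes $P_\rho$ over $d\ge0$, which means

$$
y_s^*=\max\{0,\ D_s-b_s\rho_s\}\qquad(s\in\mathcal S).
$$

Since $y_s^*>0$, we conclude that $\rho_s=(D_s-y_s^*)/b_s=\rho_s^*$ for every $s$. □
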